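\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textbf{The Breakdown Threshold of Linear Exponential Quadratic Gaussian Covariance Steering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a linear stochastic system can be steered between two Gaussian laws at finite risk-averse exponential quadratic cost. For time-varying systems with matched noise and input channels, the critical risk parameter equals the critical level of a deterministic $H_\infty$ problem in which the reachable set must coincide with the target ellipsoid. It is at most the inverse squared Hausdorff distance between the target and the uncontrolled covariance ellipsoids. Without state cost, equality holds for every Gaussian Schr\"odinger bridge over Brownian motion, and for every system under an explicit condition on the shape of the target. Below the threshold an optimal control exists, and a single feedback on the state and the accumulated cost generates all optimal controls. Unlike in the risk-neutral and the unconstrained problems, linear state feedback is not optimal. All linear controllers, even those with memory, can break down earlier than nonlinear ones by a factor of order $\log^2 n$ in dimension $n$.
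\end{abstract}

\section{Introduction}

Let the cost accumulated up to time $t\in[0,1]$ be
\begin{equation}\label{cost}
c_t:=\int_0^t\tfrac12\left(x_s^\top Q_sx_s+u_s^\top R_su_s\right)\dd s,\qquad C:=c_1 .
\end{equation}
Given $\theta\neq0$, the \emph{linear exponential quadratic Gaussian (LEQG) covariance steering problem} of Cherian, Isik and Halder \cite{CIH} is
\begin{subequations}\label{problem}
\begin{align}
J(\theta):=\inf_u\quad&\frac1\theta\log\E\left[e^{\theta C}\right]\\
\text{subject to}\quad&\mathrm{d}x_t=(A_tx_t+B_tu_t)\dd t+F_t\dd w_t,\label{sde}\\
&x_0\sim\mathcal N(0,\Sigma_0),\qquad x_1\sim\mathcal N(0,\Sigma_1),\label{ends}
\end{align}
\end{subequations}
with $x_t\in\R^n$ and $u_t\in\R^m$. It is the risk-sensitive form of the Schr\"odinger bridge between Gaussians.

We take the infimum over all causal controls. An \emph{admissible control} consists of a filtered probability space, an $(\mathcal F_t)$-Wiener process $w$, an $\mathcal F_0$-measurable $x_0$, and a progressively measurable $u$ with $\E\int_0^1|u_t|^2\dd t<\infty$, such that \eqref{sde}--\eqref{ends} hold. Memory and randomization are allowed. The policies $u_t=\gamma(t,x_t)$ of \cite{CIH} form a subclass, so our impossibility results apply to them too.

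\medskip\noindent\textbf{Assumptions.}
\begin{itemize}
\item[A1.] $A_t,B_t,F_t$ are continuous, and $(A_t,B_t)$ is controllable on every subinterval of $[0,1]$.
\item[A2.] $Q_t\succeq0$ and $R_t\succ0$ are continuous.
\item[A3.] $\Sigma_0\succ0$ and $\Sigma_1\succ0$.
\item[A4.] The channels are matched: $F_tF_t^\top=B_tR_t^{-1}B_t^\top$.
\end{itemize}
This is the setting of the main theorem of \cite{CIH}. Replace $u$ by $R^{1/2}u$ and $B$ by $BR^{-1/2}$. By A4, the noise can then be written as $B\dd w$ with an $m$-dimensional Wiener process, on an extension of the probability space. We therefore take $R_t=I$ and $F_t=B_t$ from now on.

For $\theta>0$, the first question about \eqref{problem} is whether its value is finite. The \emph{breakdown threshold} is
\[
\theta_\star:=\sup\{\theta>0: J(\theta)<\infty\}.
\]
The risk-neutral controller of \cite{CGP3} is linear, so it has finite cost for small $\theta$, and $\theta_\star>0$. Our aim is to find $\theta_\star$ and to describe the optimal controls on all of $(0,\theta_\star)$.

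\medskip\noindent\textbf{Related Works.}
When the terminal law is free, the LEQG controller is linear and also solves a deterministic game \cite{Jacobson}. Its breakdown \cite{Whittle} occurs at the optimal $H_\infty$ level \cite{GD}. For nonlinear systems, the game appears as a small-noise limit \cite{James}. Risk-neutral steering between Gaussians was solved by Chen, Georgiou and Pavon \cite{CGP1,CGP3}, again by linear feedback. They also studied terminal incentives that steer the covariance in a zero-sum game \cite{CGPgame}.

For problem \eqref{problem}, the work \cite{CIH} proposes the feedback $u_t=-B_t^\top\Pi_tx_t$, where
\begin{equation}\label{riccati}
-\dot\Pi_t=A_t^\top\Pi_t+\Pi_tA_t+Q_t+(\theta-1)\Pi_tB_tB_t^\top\Pi_t
\end{equation}
and the boundary value is tuned to reach $\Sigma_1$. It proves that the tuning is possible and locally unique for small $|\theta|$, and it suggests that existence and uniqueness hold globally. Behjoo \cite{Behjoo} studies the same tuning and proves that it is well posed for $\theta<1$ in a diagonal Brownian model. He also points out that a multiplier for \eqref{ends} belongs outside the exponential, whereas \eqref{riccati} places it inside, and he compares the two resulting values to first order in $\theta$. Neither paper determines when $J(\theta)$ is finite.

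Our existence argument follows the weak formulation used for control with constraints in law \cite{TT,Daudin}. Adding the accumulated cost to the state is a familiar device in risk-averse control \cite{BR}.

\medskip\noindent\textbf{Contributions.} Under A1--A4, we
\begin{itemize}
\item identify $\theta_\star$ with the critical level of a deterministic $H_\infty$ steering problem (Theorem \ref{thm:main}),
\item bound $\theta_\star$ by a Hausdorff distance, and prove that the bound is exact in two large classes (Theorem \ref{thm:formula}),
\item prove existence of an optimal control and uniqueness of the optimal feedback whenever $\theta>0$ and $J(\theta)<\infty$ (Theorem \ref{thm:exist}),
\item show that linear state feedback is not optimal, which corrects \cite[Proposition 1]{CIH}, and that linear controllers can miss the threshold by an unbounded factor (Theorem \ref{thm:linear}, Remark \ref{rem:scalar}).
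\end{itemize}

\noindent\textbf{Notations and acronyms.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_\infty$ for the supremum over $t\in[0,1]$. For $\Sigma\succ0$, let $|y|_\Sigma^2:=y^\top\Sigma^{-1}y$ and $\Ell(\Sigma):=\{y:|y|_\Sigma\le1\}$. This ellipsoid has support function $\ell\mapsto(\ell^\top\Sigma\ell)^{1/2}$. The state transition matrix of $A$ from $s$ to $t$ is $\Phi_{s\to t}$, and
\[
G_t:=\int_t^1\Phi_{s\to1}B_sB_s^\top\Phi_{s\to1}^\top\dd s,\qquad G:=G_0,\qquad S:=\Phi_{0\to1}\Sigma_0\Phi_{0\to1}^\top+G .
\]
Thus $S$ is the terminal covariance without control. KL stands for Kullback--Leibler divergence.

\section{Main Results}

\subsection{A Deterministic Criterion for Solvability}

A \emph{disturbance} is a pair $\xi=(a,v)$ in $\mathcal H:=\R^n\times L^2([0,1];\R^m)$. Together with an input $u\in L^2$, it drives
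\begin{equation}\label{ode}
\dot x_t=A_tx_t+B_t(u_t+v_t),\qquad x_0=\Sigma_0^{1/2}a .
\end{equation}
Let $x_1(\xi,u)$ and $C(\xi,u)$ be the terminal state and the cost \eqref{cost} of this trajectory. Two disturbances \emph{agree up to $t$} if they have the same $a$, and the same $v$ almost everywhere on $[0,t]$. A \emph{strategy} is a map $\K:\mathcal H\to L^2$ such that $\K\xi=\K\xi'$ almost everywhere on $[0,t]$ whenever $\xi,\xi'$ agree up to $t$, as in \cite{EK}. It need not be linear or continuous.

\begin{definition}[$H_\infty$ ellipsoid steering]\label{def}
A level $\theta>0$ is \emph{attainable} if for every $y\in\R^n$ there are a strategy $\K_y$, a number $s_y\ge0$ and a disturbance $\xi_y=(a_y,v_y)$ such that
\begin{subequations}\label{attain}
\begin{gather}
\max\left\{2\theta\,C(\xi,\K_y\xi),\ |x_1(\xi,\K_y\xi)|_{\Sigma_1}^2\right\}\le s_y+\|\xi\|^2\qquad\forall\xi\in\mathcal H,\label{safe}\\
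x_1(\xi_y,\K_y\xi_y)=y,\qquad s_y+\|\xi_y\|^2=|y|_{\Sigma_1}^2.\label{reach}
\end{gather}
\end{subequations}
\end{definition}

Read $s_y+\|\xi\|^2$ as a total energy, of which the controller supplies the part $s_y$. Then \eqref{attain} asks for an $H_\infty$ gain of at most $\theta^{-1/2}$, and it asks that the states reachable with unit energy form exactly $\Ell(\Sigma_1)$. In the stochastic problem, $s_y$ is the price of randomization: $\K_y$ will be selected with probability roughly $e^{-s_y/2}$.

\begin{theorem}\label{thm:main}
Assume A1--A4 and let $\theta>0$. If $J(\theta)<\infty$, then $\theta$ is attainable. If $\theta$ is attainable, then $J(\theta')<\infty$ for all $\theta'\in(0,\theta)$. Hence
\[
\theta_\star=\sup\{\theta>0:\theta\text{ is attainable}\}.
\]
\end{theorem}

The theorem holds at the given noise intensity, and the terminal law is matched exactly.

\subsection{The Threshold in Closed Form}

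The Hausdorff distance between $\Ell(\Sigma_1)$ and $\Ell(S)$ in the minimum-energy norm $|\cdot|_G$ is
\begin{equation}\label{dist}
d:=\max_{\ell\neq0}\frac{\left|\sqrt{\ell^\top\Sigma_1\ell}-\sqrt{\ell^\top S\ell}\right|}{\sqrt{\ell^\top G\ell}} .
\end{equation}

\begin{theorem}\label{thm:formula}
Under A1--A4, $\theta_\star\le1/d^2$, where $1/0:=\infty$. If $Q\equiv0$, then
\[
\theta_\star=1/d^2
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\kappa G\prec\Sigma_1\preceq\kappa S$ for some $\kappa>0$;
\item[(ii)] $\Phi_{t\to1}B_tB_t^\top\Phi_{t\to1}^\top$ is a scalar multiple of $G$ for every $t$.
\end{itemize}
\end{theorem}

In particular, \eqref{problem} breaks down at a finite $\theta$ whenever $\Sigma_1\ne S$. Case (i) allows any dynamics and restricts only the shape of $\Sigma_1$, not its size. For given $\Sigma_0$ and $\Sigma_1$, it holds once the noise is weak enough. Case (ii) allows any endpoints and contains the classical bridge $A=0$, $B=I$, for which
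\[
\theta_\star=\min_{|\ell|=1}\left(\sqrt{\ell^\top\Sigma_1\ell}-\sqrt{1+\ell^\top\Sigma_0\ell}\right)^{-2}.
\]

\subsection{Structure of the Optimal Controller}

\begin{theorem}\label{thm:exist}
Assume A1--A4, $\theta>0$ and $J(\theta)<\infty$. Then \eqref{problem} has an optimal control. Moreover, there is one Borel map $\gamma_\theta:[0,1]\times\R^n\times\R\to\R^m$ such that every optimal control satisfies
\[
u_t=\gamma_\theta(t,x_t,c_t)\qquad\mathrm{d}t\otimes\mathrm{d}\PP\text{-almost everywhere.}
\]
\end{theorem}

Call a control \emph{Gaussian} if $(x_0,w,u)$ is jointly Gaussian. This covers linear controllers with arbitrary memory and with additive Gaussian randomization. Let $\theta_{\rm lin}\in(0,\theta_\star]$ be the breakdown threshold within this class.

\begin{theorem}\label{thm:linear}
Assume A1--A4.
\begin{itemize}
\item[(a)] Let $\theta\ne0$ with $J(\theta)<\infty$, and suppose that $Q\equiv0$ or $Q_0\neq0$. If $u_t=K_tx_t$ with continuous $K$ is optimal, then $K_t=-B_t^\top\Pi_t$, where $\Pi$ solves \eqref{riccati} with $\Pi_1=0$. So, the other data being fixed, such a feedback is optimal for at most one target $\Sigma_1$.
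\item[(b)] For every $N\ge3$ there is a stable, time-invariant, single-input system of dimension $n=2N$, with $Q=0$, $\Sigma_0=I$ and a target $\Sigma_1$, for which
\[
\tfrac13(\log N-1)^2\,\theta_{\rm lin}\le\theta_\star<\infty .
\]
\end{itemize}
\end{theorem}

For $\theta_{\rm lin}<\theta<\theta_\star$, problem \eqref{problem} has a solution although every linear controller that meets \eqref{ends} has infinite cost.

\begin{remark}\label{rem:scalar}
The feedback of \cite{CIH} can also be improved within linear state feedback. Take $n=1$, $A=Q=0$, $B=1$, $\Sigma_1<\Sigma_0+1$ and $\theta\neq0$. Its gain $k=-\Pi$ is negative and satisfies $\dot k=(\theta-1)k^2$. If its cost is finite, that cost is
\[
\tfrac12\int_0^1\pi_t\dd t-\tfrac1{2\theta}\log(1-\theta\Sigma_0\pi_0),\qquad-\dot\pi=2k\pi+k^2+\theta\pi^2,\quad\pi_1=0 .
\]
The gradient with respect to $k_t$ is $\tilde\Sigma_t(k_t+\pi_t)$, where $\dot{\tilde\Sigma}=2(k+\theta\pi)\tilde\Sigma+1$ and $\tilde\Sigma_0=\Sigma_0/(1-\theta\Sigma_0\pi_0)$. The gradient of the terminal variance is $2\Sigma_t\exp(2\int_t^1k)$, where $\Sigma_t$ is the state variance. At a constrained minimum these are proportional. Their logarithmic derivatives at $t=1$ would then give $\theta k_1=1/\Sigma_1-1/\tilde\Sigma_1$. Since $\pi_t>0$ for $t<1$, the right side has the sign of $\theta$. The left side has the opposite sign.
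\end{remark}

\section{Proofs and Auxiliary Results}

Theorem \ref{thm:main} follows from Propositions \ref{prop:nec} and \ref{prop:suf}; the latter uses Lemmas \ref{lem:quiet} and \ref{lem:couple}. Theorem \ref{thm:formula} combines Theorem \ref{thm:main} with Lemmas \ref{lem:scalar} and \ref{lem:matrix}, and it is used for Theorem \ref{thm:linear}(b). Theorems \ref{thm:exist} and \ref{thm:linear}(a) are independent of the rest.

\subsection{From Controls to Strategies}

\begin{proposition}\label{prop:nec}
If $\theta>0$ and $J(\theta)<\infty$, then $\theta$ is attainable.
\end{proposition}

\begin{proof}
Fix an admissible control with $\Lambda:=\log\E e^{\theta C}<\infty$, and put $\mathbf a:=\Sigma_0^{-1/2}x_0$. We obtain strategies by averaging this control under strongly tilted measures.

\emph{Step 1: averaging.} Let $\QQ$ be equivalent to $\PP$ on $\mathcal F_1$, with finite divergence $\KL(\QQ)$ from $\PP$. Recall the entropy inequality $\E_\QQ X\le\KL(\QQ)+\log\E e^X$. Apply it to $X=b^\top\mathbf a+\int_0^1g^\top\mathrm{d}w$ for $(b,g)\in\mathcal H$. It shows that $\E_\QQ X=\langle(b,g),\xi^\QQ\rangle$ for some $\xi^\QQ=(a^\QQ,v^\QQ)\in\mathcal H$ with $\|\xi^\QQ\|^2\le2\KL(\QQ)$.

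Let $u^\QQ_t:=\E_\QQ u_t$. By variation of constants, $\E_\QQ x_t$ solves \eqref{ode} for the pair $(\xi^\QQ,u^\QQ)$. Apply the entropy inequality to $\theta C$ and use Jensen's inequality. Apply it also to $\ell^\top x_1$ and optimize over $\ell$. This gives
\begin{equation}\label{means}
2\theta\,C(\xi^\QQ,u^\QQ)\le2\KL(\QQ)+2\Lambda,\qquad|x_1(\xi^\QQ,u^\QQ)|^2_{\Sigma_1}\le2\KL(\QQ).
\end{equation}

\emph{Step 2: splicing.} For $t\in[0,1]$ and $g\in L^2$, let $\QQ[t,g]$ have density
\[
\E\left[\tfrac{\mathrm{d}\QQ}{\mathrm{d}\PP}\,\middle|\,\mathcal F_t\right]\exp\left(\int_t^1g^\top\mathrm{d}w-\tfrac12\int_t^1|g|^2\right).
\]
It equals $\QQ$ on $\mathcal F_t$, and it gives $w$ the drift $g$ after $t$. Its divergence is $\KL_t(\QQ)+\frac12\int_t^1|g|^2$, where $\KL_t$ is the divergence on $\mathcal F_t$. The divergence of $\QQ$ from $\QQ[t,v^\QQ]$ is $\KL(\QQ)-\KL_t(\QQ)-\frac12\int_t^1|v^\QQ|^2$, and it is nonnegative. Hence
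\begin{equation}\label{splice}
2\KL(\QQ[t,g])\le2\KL(\QQ)-\int_t^1|v^\QQ|^2+\int_t^1|g|^2 .
\end{equation}

\emph{Step 3: the strategy.} Limits in $N$ are taken along one fixed free ultrafilter on the positive integers. Then every bounded sequence in a Hilbert space has a weak limit. Fix $y$ and let
\[
\frac{\mathrm{d}\QQ_N}{\mathrm{d}\PP}:=\exp\left(Ny^\top\Sigma_1^{-1}x_1-\tfrac12N^2|y|_{\Sigma_1}^2\right).
\]
Because $x_1\sim\mathcal N(0,\Sigma_1)$, we have $2\KL(\QQ_N)=N^2|y|^2_{\Sigma_1}$ and $\E_{\QQ_N}x_1=Ny$. Let $\xi_y=(a_y,v_y)$ be the weak limit of $\xi^{\QQ_N}/N$, and let $s_y:=|y|_{\Sigma_1}^2-\|\xi_y\|^2\ge0$.

To each $\xi=(a,v)$ we attach measures $\QQ_N^\xi$. If $a\ne a_y$, take the density
\[
\exp\left(Na^\top\mathbf a+N\int_0^1v^\top\mathrm{d}w-\tfrac12N^2\|\xi\|^2\right).
\]
If $a=a_y$, let $\tau$ be the last time up to which $\xi$ agrees with $\xi_y$, and take $\QQ_N^\xi:=\QQ_N[\tau,Nv]$. In both cases $\xi^{\QQ_N^\xi}/N$ converges weakly to $\xi$, and
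\[
\lim_N\,2\KL(\QQ_N^\xi)/N^2\le s_y+\|\xi\|^2 .
\]
This is immediate in the first case. In the second, \eqref{splice} and weak lower semicontinuity bound the limit by $|y|^2_{\Sigma_1}-\int_\tau^1|v_y|^2+\int_\tau^1|v|^2$, which equals $s_y+\|\xi\|^2$.

By \eqref{means}, the sequence $u^{\QQ_N^\xi}/N$ is bounded. Define $\K_y\xi$ as its weak limit. The map $C(\cdot,\cdot)$ is weakly lower semicontinuous and $x_1(\cdot,\cdot)$ is weakly continuous. Dividing \eqref{means} by $N^2$ therefore gives \eqref{safe}. For $\xi=\xi_y$ we have $\QQ_N^\xi=\QQ_N$, which gives \eqref{reach}.

It remains to check causality. Let $\xi,\xi'$ agree up to $t$. If $a=a_y$, their times $\tau,\tau'$ are either equal or both at least $t$. So in all cases $\QQ_N^\xi=\QQ_N^{\xi'}$ on $\mathcal F_t$. Since $u$ is adapted, $\K_y\xi=\K_y\xi'$ on $[0,t]$.
\end{proof}

\subsection{From Strategies to Controls}

Let $\theta$ be attainable and put $\beta:=\theta^{-1/2}$. The difficulty is to produce an exactly Gaussian terminal law from strategies with no regularity. We will stop reacting to the noise at a time $T$ close to $1$, and aim at a random point with law $\mathcal N(0,\Sigma')$, where
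\[
\Sigma':=\Sigma_1-G_T .
\]
The noise on $[T,1]$ then supplies the missing covariance.

Write $\mathsf N(\xi,u):=\sqrt{2C(\xi,u)}$. This is a seminorm with $\|u\|\le\mathsf N(\xi,u)\le L(\|\xi\|+\|u\|)$. Here and below, $L$ denotes constants that depend only on the data and $\theta$. Let $\check\xi_y$ be $\xi_y$ with $v_y$ set to zero after $T$. For a disturbance $\xi$ that vanishes after $T$, define
\begin{equation}\label{deff}
f_{y,\xi}(z):=\min\{\mathsf N(\xi,u):\ u=\K_y\xi\text{ on }[0,T],\ x_1(\xi,u)=z\}.
\end{equation}
The minimizer is unique and affine in $z$. An input on $[T,1]$ of norm $|b|_{G_T}$ displaces the terminal state by $b$, so
\begin{equation}\label{lip}
|f_{y,\xi}(z)-f_{y,\xi}(z')|\le L|z-z'|_{G_T}.
\end{equation}

\begin{lemma}\label{lem:quiet}
Let $\varepsilon>0$. For every $T<1$ close enough to $1$, we have $\Sigma'\succ0$, and there is $\eta\in(0,1)$ with the following properties.
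\begin{itemize}
\item[(a)] Let $y\in\R^n$, let $\xi$ vanish after $T$, and put $r:=(s_y+\|\xi\|^2)^{1/2}$. Then some $p$ satisfies $|p|_{\Sigma'}\le(1-\eta)r$ and $f_{y,\xi}(p)\le(\beta+\varepsilon)r$.
\item[(b)] Let $z\in\R^n$ and $y=(1-\eta)z$. Then $f_{y,\check\xi_y}(z)\le(\beta+\varepsilon)|z|_{\Sigma'}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $q:=x_1(\xi,\K_y\xi)$. By \eqref{safe}, $|q|_{\Sigma_1}\le r$ and $f_{y,\xi}(q)\le\beta r$. Take $p:=(1-\eta)\Sigma'\Sigma_1^{-1}q$. Since $\Sigma'\preceq\Sigma_1$, we get $|p|_{\Sigma'}\le(1-\eta)r$. Also $q-p=G_T\Sigma_1^{-1}q+\eta\Sigma'\Sigma_1^{-1}q$, so
\[
|q-p|_{G_T}\le L\left(\|G_T\|^{1/2}+\eta\|G_T^{-1}\|^{1/2}\right)r .
\]
Now use \eqref{lip}, choosing first $T$ and then $\eta$.

(b) Let $q:=x_1(\check\xi_y,\K_y\check\xi_y)$. By causality, $y-q$ is produced by signals on $[T,1]$ of total norm at most $(1+2\beta)|y|_{\Sigma_1}$. Thus $|y-q|_{\Sigma_1}\le L\|G_T\|^{1/2}|y|_{\Sigma_1}$. Inequality \eqref{safe} at $\check\xi_y$, together with \eqref{reach}, gives
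\[
\int_T^1|v_y|^2\le|y|^2_{\Sigma_1}-|q|^2_{\Sigma_1}\le2L\|G_T\|^{1/2}|y|^2_{\Sigma_1}.
\]
So the controller can cheaply supply the tail of $v_y$ itself. Indeed, the input $\K_y\xi_y+v_y\mathbf 1_{[T,1]}$ with disturbance $\check\xi_y$ reproduces the trajectory in \eqref{reach}. Therefore $f_{y,\check\xi_y}(y)\le(\beta+L\|G_T\|^{1/4})|y|_{\Sigma_1}$. Finally, $|y|_{\Sigma_1}\le|z|_{\Sigma'}$ and $z-y=\eta z$, so \eqref{lip} concludes as before.
\end{proof}

The next lemma merges two one-sided matchings into an exact coupling, in the manner of the Schr\"oder--Bernstein theorem.

\begin{lemma}\label{lem:couple}
Let $\mu$ be a probability on a countable set $\Omega$, and let $\nu=\mathcal N(0,\Sigma')$. Let $f:\Omega\times\R^n\to[0,\infty)$ be Lipschitz in its second argument, uniformly in the first. Suppose that there are $b,D>0$ and $\eta\in(0,1)$ with the following properties.
\begin{itemize}
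\item[(a)] There are functions $r\ge0$ and $p$ on $\Omega$ with $|p|_{\Sigma'}\le(1-\eta)r$, $f(\omega,p(\omega))\le b\,r(\omega)$, and $\int e^{\alpha r^2/2}\dd\mu<\infty$ for all $\alpha<1$.
\item[(b)] There are distinct points $\omega_j$, $j\in\mathbb Z^n$, with $f(\omega_j,j)\le b|j|_{\Sigma'}$ and
\[
\mu(\omega_j)\ge\exp\left(-\tfrac12(1-\eta)^2|j|_{\Sigma'}^2-D|j|-D\right).
\]
\end{itemize}
Then some coupling of $\mu$ and $\nu$ satisfies $\E\exp(\alpha f^2/(2b^2))<\infty$ for all $\alpha<1$.
\end{lemma}

\begin{proof}
We enlarge $D$ as needed. Let $k_1(\omega,\cdot)$ be the uniform law on $p(\omega)+[0,1)^n$, and let $k_2(z,\cdot)$ be the point mass at $\omega_{\lfloor z\rfloor}$. Put $\Omega':=\{r>\varrho\}$ and $Z':=\{|z|>\varrho\}$.

The density of $k_1(\omega,\cdot)$ with respect to $\nu$ is at most $D\exp(\frac12((1-\eta)r(\omega)+D)^2)$, and this bound is $\mu$-integrable. Also, $\nu(j+[0,1)^n)/\mu(\omega_j)\to0$ as $|j|\to\infty$. So for large $\varrho$,
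\[
(\mathbf 1_{\Omega'}\mu)k_1\le\tfrac12\nu,\qquad(\mathbf 1_{Z'}\nu)k_2\le\tfrac12\mu .
\]
Consider pairs $(\varphi,\psi)$ of $[0,1]$-valued functions that vanish outside $\Omega'$ and $Z'$, respectively. By these two bounds, the map
\[
(\varphi,\psi)\mapsto\left(\mathbf 1_{\Omega'}\Big(1-\frac{\mathrm{d}((\psi\nu)k_2)}{\mathrm{d}\mu}\Big),\ \mathbf 1_{Z'}\Big(1-\frac{\mathrm{d}((\varphi\mu)k_1)}{\mathrm{d}\nu}\Big)\right)
\]
preserves such pairs and is a $\frac12$-contraction in $L^\infty(\mu)\times L^\infty(\nu)$. At its fixed point, the measure
\[
\varphi(\omega)\mu(\mathrm{d}\omega)k_1(\omega,\mathrm{d}z)+\psi(z)\nu(\mathrm{d}z)k_2(z,\mathrm{d}\omega)
\]
has marginals at most $\mu$ and $\nu$, with equality on $\Omega'$ and $Z'$. The two remainders have equal mass. Adding their suitably normalized product gives a coupling.

On the first piece of this coupling, $f\le br+D$. On the second, $f\le b|z|_{\Sigma'}+D$. The third lives on $\{r\le\varrho\}\times\{|z|\le\varrho\}$, where $f$ is bounded. The claim follows.
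\end{proof}

\begin{proposition}\label{prop:suf}
If $\theta$ is attainable and $0<\theta'<\theta$, then $J(\theta')<\infty$.
\end{proposition}

\begin{proof}
For a random variable $X\ge0$, let $[X]:=\inf\{b>0:\E e^{X^2/(2b^2)}<\infty\}$. This quantity is monotone, homogeneous, zero on constants, and subadditive by convexity. For a continuous centered Gaussian process $\Delta$, one has $[\|\Delta\|_\infty]^2=\sup_t\|\operatorname{Cov}\Delta_t\|$ \cite[Corollary 3.2]{LT}. It suffices to construct admissible controls with $[\sqrt{2C}]$ at most $\beta$ plus an arbitrarily small number. Take $\varepsilon,T,\eta$ as in Lemma \ref{lem:quiet}, and a step $h>0$ with $T/h$ an integer.

\emph{Step 1: sampling the noise.} Let $\mathcal H_h\subset\mathcal H$ consist of those $(a,v)$ for which $v$ is constant on each $[ih,(i+1)h)\subset[0,T]$ and zero after $T$. Let $\mathsf P$ be the orthogonal projection onto $\mathcal H_h$. Put $v^h:=(w_{(i+1)h}-w_{ih})/h$ on the $i$th interval. Then $\zeta:=(\Sigma_0^{-1/2}x_0,v^h)$ is a standard Gaussian vector in $\mathcal H_h$. We use the orthonormal basis made of coordinate vectors and normalized indicators of these intervals.

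For $j\in\mathbb Z^n$, put
\[
y(j):=(1-\eta)j,\qquad\xi^j:=\check\xi_{y(j)},\qquad\bar s_j:=s_{y(j)}+\|\xi^j-\mathsf P\xi^j\|^2 .
\]
At time $0$, draw an independent index $\mathbf j$ with $\PP(\mathbf j=j)$ proportional to $e^{-\bar s_j/2-|j|}$. Let $\mathbf m$ be $\zeta-\mathsf P\xi^{\mathbf j}$ with each coordinate rounded to the nearest integer. Define
\[
\omega:=(\mathbf j,\mathbf m),\qquad\hat\xi:=\xi^{\mathbf j}+\mathbf m,\qquad r(\omega)^2:=s_{y(\mathbf j)}+\|\hat\xi\|^2=\bar s_{\mathbf j}+\|\mathsf P\hat\xi\|^2 .
\]
The law $\mu$ of $\omega$ has countable support, so no measurability of the strategies is needed.

\emph{Step 2: choosing the aim point.} We apply Lemma \ref{lem:couple} to $f(\omega,z):=f_{y(\mathbf j),\hat\xi}(z)$, with $b:=\beta+\varepsilon$ and $\omega_j:=(j,0)$. Lemma \ref{lem:quiet} and \eqref{lip} give the hypotheses on $f$. The rounding error $\|\mathsf P\hat\xi-\zeta\|$ is bounded, $\E e^{\bar s_{\mathbf j}/2}<\infty$, and $\mathbf j$ is independent of $\zeta$. Hence $[r]\le1$. For some constant $D$,
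\[
\mu(j,0)\ge\exp\left(-\tfrac12\bar s_j-|j|-\tfrac12(\|\mathsf P\xi^j\|+D)^2-D\right).
\]
By \eqref{reach}, $\bar s_j+\|\mathsf P\xi^j\|^2\le|y(j)|^2_{\Sigma_1}\le(1-\eta)^2|j|^2_{\Sigma'}$. This gives the required lower bound on $\mu(\omega_j)$.

At time $T$, use independent randomness to draw $Z$ from the conditional law of the resulting coupling given $\omega$. Then $Z\sim\mathcal N(0,\Sigma')$, and $f:=f(\omega,Z)$ satisfies $[f]\le\beta+\varepsilon$.

\emph{Step 3: a causal implementation.} Let $\hat u$ be the minimizer in \eqref{deff} for $(\omega,Z)$, and let $\hat x$ solve \eqref{ode} for $(\hat\xi,\hat u)$. Thus $\hat x_1=Z$. By causality of the strategies, $\hat u$ restricted to $[0,ih]$ is $\mathcal F_{ih}$-measurable for $ih\le T$. All of $\hat u$ is $\mathcal F_T$-measurable. So the delayed input $\tilde u_t:=\hat u_{t-h}\mathbf 1_{t\ge h}$ has a progressively measurable version, and $\|\tilde u\|\le\|\hat u\|\le f$.

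Let $\tilde x$ solve \eqref{sde} with input $\tilde u$ and with the noise removed after $T$. The $\mathcal F_T$-measurable error $\Delta:=\tilde x-\hat x$ is the sum of the responses of the system to four signals:
\[
\tilde u-\hat u,\qquad\mathsf P\hat\xi-\hat\xi,\qquad\zeta-\mathsf P\hat\xi,\qquad(\mathrm{d}w-v^h\mathrm{d}t)\mathbf 1_{[0,T]} .
\]
Call the last response $\Delta^w$; it is a centered Gaussian process. The kernels $s\mapsto\Phi_{s\to t}B_s\mathbf 1_{s\le t}$, $t\in[0,1]$, form a compact set in $L^2$. Translation by $h$, and averaging over the grid on $[0,T]$, therefore converge to the identity uniformly on them. Consequently there are $\delta_h\to0$ and constants $D_h$ with
\[
\|\Delta\|_\infty\le\delta_h(f+r)+D_h+\|\Delta^w\|_\infty,\qquad\sup_t\|\operatorname{Cov}\Delta^w_t\|\le\delta_h^2 .
\]
It follows that $[\|\Delta\|_\infty]\le\delta_h(\beta+\varepsilon+2)$.

The control we apply is
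\[
u_t:=\tilde u_t-\mathbf 1_{t\ge T}\,B_t^\top\Phi_{t\to1}^\top G_T^{-1}\Delta_1 .
\]
Let $\Delta'_t:=\mathbf 1_{t\ge T}\int_T^t\Phi_{s\to t}B_s\dd w_s$. Then $x_1=Z+\Delta'_1$. The two terms are independent Gaussians with covariances $\Sigma'$ and $G_T$, so $x_1\sim\mathcal N(0,\Sigma_1)$ exactly. By the triangle inequality,
\[
\sqrt{2C}\le f+L_T\|\Delta\|_\infty+L\|\Delta'\|_\infty ,
\]
where $L_T$ depends on $T$ but not on $h$. Hence $u$ is admissible and
\[
[\sqrt{2C}]\le\beta+\varepsilon+L_T\delta_h(\beta+\varepsilon+2)+L\sqrt{1-T}.
\]
Choosing $\varepsilon$, $T$, $\eta$ and $h$ in this order makes the right side smaller than $(\theta')^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The two implications are Propositions \ref{prop:nec} and \ref{prop:suf}.
\end{proof}

\subsection{Explicit Strategies}

We measure terminal states in the coordinates $G^{-1/2}x_1$. Put
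\[
\sigma_t:=G^{-1/2}\Phi_{t\to1}B_t,\quad\Psi:=G^{-1/2}\Phi_{0\to1}\Sigma_0^{1/2},\quad\Sigma:=G^{-1/2}\Sigma_1G^{-1/2},\quad\bar S:=\Psi\Psi^\top+I .
\]
Then $\int_0^1\sigma\sigma^\top=I$, the terminal state of \eqref{ode} is $\Psi a+\int_0^1\sigma(u+v)$, and
\begin{equation}\label{haus}
\left|\sqrt{\ell^\top\Sigma\ell}-\sqrt{\ell^\top\bar S\ell}\right|\le d|\ell|\qquad\forall\ell\in\R^n .
\end{equation}
Let $\mathcal I$ be the compact interval of values of $\rho(\ell):=(\ell^\top\Sigma\ell/\ell^\top\bar S\ell)^{1/2}$. In case (i), $\Sigma-k^2I\succ0$ for all $k\in\mathcal I$.

\begin{lemma}\label{lem:scalar}
Assume (i). Let $p(k)\in\Ell(\Sigma-k^2I)$ and $q(k)\in\Ell(\bar S-I)$ be continuous in $k\in\mathcal I$. Suppose that one of the two points is always the Euclidean projection of the other onto its own ellipsoid. Then for some $k\in\mathcal I$,
\begin{equation}\label{budget}
|p(k)-q(k)|^2+(k-1)^2\le d^2 .
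\end{equation}
\end{lemma}

\begin{proof}
Since $\bar S\succeq I$, \eqref{haus} gives $|k-1|\le d$ on $\mathcal I$. So we may assume that $p(k)\ne q(k)$ for all $k$. The unit vector $\ell(k)$ along $p(k)-q(k)$ is then continuous. Hence $k\mapsto\rho(\ell(k))$ has a fixed point $k\in\mathcal I$. At this point, with $\ell=\ell(k)$,
\[
\ell^\top(\Sigma-k^2I)\ell=k^2\,\ell^\top(\bar S-I)\ell .
\]
By the projection property, $|p-q|$ is at most the absolute difference of the two support functions at $\ell$. Thus $|p-q|^2\le(k-1)^2\ell^\top(\bar S-I)\ell$. The left side of \eqref{budget} is therefore at most $(k-1)^2\ell^\top\bar S\ell$, which is at most $d^2$ by \eqref{haus}.
\end{proof}

The next lemma says that, for centered Gaussians, the projection robust and subspace robust Wasserstein distances of \cite{PC} agree when the subspace dimension is one. The proof combines the minimax argument of \cite{PC} with the choice of basis used by Fuchs and Caves \cite{FC} for the quantum fidelity.

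\begin{lemma}\label{lem:matrix}
There is a matrix $M$ with $M\bar SM^\top\preceq\Sigma$ and $\Sigma+\bar S-M\bar S-\bar SM^\top\preceq d^2I$.
\end{lemma}

\begin{proof}
The first inequality defines a compact convex set. By the minimax theorem and continuity, it suffices to find, for each $W\succ0$, an $M$ in this set with
\[
\operatorname{tr}W(\Sigma+\bar S-M\bar S-\bar SM^\top)\le d^2\operatorname{tr}W .
\]
Put $S_W:=W^{1/2}\bar SW^{1/2}$ and $\Sigma_W:=W^{1/2}\Sigma W^{1/2}$. Let $X\succ0$ solve $XS_WX=\Sigma_W$, and take $M:=W^{-1/2}XW^{1/2}$. Then $M\bar SM^\top=\Sigma$. In an orthonormal eigenbasis $(\ell_i)$ of $X$, the trace above equals
\[
\operatorname{tr}(\Sigma_W+S_W-2XS_W)=\sum_i\left(\sqrt{\ell_i^\top\Sigma_W\ell_i}-\sqrt{\ell_i^\top S_W\ell_i}\right)^2 .
\]
By \eqref{haus}, this is at most $d^2\sum_i\ell_i^\top W\ell_i=d^2\operatorname{tr}W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
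\emph{Upper bound.} Let $\theta=\beta^{-2}$ be attainable. Without input, the unit ball of $\mathcal H$ is mapped onto $\Ell(\bar S)$. An input of norm at most $\beta$ displaces the terminal state by an element of $\beta\Ell(I)$. For $y=0$ we have $s_0=0$, so \eqref{safe} gives $\Ell(\bar S)\subset\Ell(\Sigma)+\beta\Ell(I)$. Using \eqref{safe} at $\xi_y$ with \eqref{reach} gives $\Ell(\Sigma)\subset\Ell(\bar S)+\beta\Ell(I)$. Comparing support functions yields $d\le\beta$. By Theorem \ref{thm:main}, $\theta_\star\le1/d^2$.

Now let $Q\equiv0$, so that $2C=\|u\|^2$. If $d=0$, the zero control is admissible. Otherwise, by Theorem \ref{thm:main}, it suffices to show that $1/d^2$ is attainable.

\emph{Case (i).} Let $k\in\mathcal I$, $p\in\Ell(\Sigma-k^2I)$ and $q$ satisfy \eqref{budget}. Suppose that $\Psi a=\lambda q$ with $\lambda\ge0$. Consider the causal input
\begin{equation}\label{block}
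u_t=\lambda\sigma_t^\top(p-q)+(k-1)v_t .
\end{equation}
It gives the terminal state $\lambda p+k\int_0^1\sigma v$. The Cauchy--Schwarz inequality and $pp^\top+k^2I\preceq\Sigma$ imply
\begin{equation}\label{blockbound}
\|u\|^2\le d^2(\lambda^2+\|v\|^2),\qquad\Big|\lambda p+k\int_0^1\sigma v\Big|_\Sigma^2\le\lambda^2+\|v\|^2 .
\end{equation}

To define $\K_0$ at $(a,v)$, take $\lambda=|a|$ and $q=\Psi a/|a|$, with $q=0$ if $a=0$. Let $p(k)$ be the projection of $q$ onto $\Ell(\Sigma-k^2I)$. Choose $k$, depending only on $a$, by Lemma \ref{lem:scalar}, and use \eqref{block}. By \eqref{blockbound}, conditions \eqref{attain} hold with $s_0=0$ and $\xi_0=0$.

For $y\neq0$, put $z:=\Sigma^{-1}y$ and
\[
\lambda(k):=\sqrt{z^\top(\Sigma-k^2I)z},\qquad p(k):=(\Sigma-k^2I)z/\lambda(k).
\]
Let $q(k)$ be the projection of $p(k)$ onto $\Ell(\bar S-I)$, and fix $k$ by Lemma \ref{lem:scalar}. Set
\[
a_y:=\lambda\Psi^{-1}q,\qquad v_y:=k\sigma^\top z,\qquad s_y:=\lambda^2-|a_y|^2\ge0 .
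\]
Let $\K_y$ be given by \eqref{block} when $a=a_y$, and by $\K_0$ otherwise. Then \eqref{blockbound} gives \eqref{safe}. At $\xi_y$ the terminal state is $(\Sigma-k^2I)z+k^2z=y$, and $s_y+\|\xi_y\|^2=\lambda^2+k^2|z|^2=|y|_\Sigma^2$. This is \eqref{reach}.

\emph{Case (ii).} Here $\sigma_t\sigma_t^\top=\phi_tI$ for a scalar $\phi_t\ge0$. Take $M$ from Lemma \ref{lem:matrix} and put $V:=(\Sigma-M\bar SM^\top)^{1/2}$. Define the block matrices
\[
X_1:=\begin{bmatrix}M\Psi&M&V\end{bmatrix},\qquad X_2:=\begin{bmatrix}(M-I)\Psi&M-I&V\end{bmatrix}.
\]
Then $X_1X_1^\top=\Sigma$ and $X_2X_2^\top\preceq d^2I$. Let $\Gamma_t:=\phi_t^{-1}\sigma_t^\top(M-I)\sigma_t$, with $\Gamma_t:=0$ if $\phi_t=0$. We have
\[
\|\Gamma_t\|\le d,\qquad\sigma_t\Gamma_t=(M-I)\sigma_t,\qquad\Gamma_t\sigma_t^\top=\sigma_t^\top(M-I).
\]
For $y\in\R^n$, put $z:=\Sigma^{-1}y$, $b:=Vz$, $s_y:=|b|^2$, and
\[
(\K_y\xi)_t:=\sigma_t^\top\big((M-I)\Psi a+Vb\big)+\Gamma_tv_t .
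\]
Decompose $v=\sigma^\top g+v^\perp$ with $g:=\int_0^1\sigma v$. Then $\K_y\xi$ is the orthogonal sum of $\sigma^\top X_2(a,g,b)$ and $\Gamma v^\perp$, and the terminal state is $X_1(a,g,b)$. This proves \eqref{safe}. The disturbance $\xi_y:=(\Psi^\top M^\top z,\sigma^\top M^\top z)$ has $(a,g,b)=X_1^\top z$ and $v^\perp=0$, which proves \eqref{reach}.
\end{proof}

\subsection{Optimal Controls}

We use the mimicking theorem of Brunick and Shreve \cite[Corollary 3.7]{BS}. It concerns an It\^o process whose drift and instantaneous covariance are $\mathrm{d}t\otimes\mathrm{d}\PP$-integrable. Replace these coefficients by their conditional expectations given the current value of the process. Then the resulting stochastic differential equation has a weak solution with the same law as the original process at each fixed time.

\begin{proof}[Proof of Theorem \ref{thm:exist}]
\emph{Step 1: compactness.} Let $(u^k)$ be a minimizing sequence, with costs $C^k$. Since $\E\|u^k\|^2$ is bounded, the laws of the continuous processes $(x^k,w^k,\int_0^\cdot B\dd w^k,\int_0^\cdot u^k\dd t)$ are tight. By Skorokhod's representation, we may assume that a subsequence converges uniformly, almost surely.

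By Fatou's lemma, $\liminf C^k<\infty$ almost surely. For each such sample, pass to a further subsequence that realizes this lower limit. Along it, $u^k$ converges weakly to the derivative $u$ of the fourth limit component. So \eqref{sde} holds in the limit, and $C\le\liminf C^k$. The endpoint laws and the joint law of $(w,\int B\dd w)$ are preserved. So is the independence of future increments of $w$ from the past of all four components. Hence $u$ is admissible, and it is optimal by Fatou's lemma.

Moreover, $\E e^{\theta C^k}\to\E e^{\theta C}$ and $C\le\liminf C^k$ imply $e^{\theta C^k}\to e^{\theta C}$ in $L^1$. Along a subsequence, $C^k\to C$ almost surely, and then $u^k\to u$ strongly in $L^2$ almost surely.

Let $\mathcal M$ be the set of occupation measures $\int_0^1\operatorname{Law}(t,x_t,c_t,u_t)\dd t$ of optimal controls. We have shown that $\mathcal M$ is nonempty and weakly compact. It is convex, because one may choose between two optimal controls by a coin toss at time $0$.

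\emph{Step 2: each optimizer is a feedback.} For an optimal $u$, write
\[
\gamma(t,x_t,c_t)=\E[u_t\mid x_t,c_t],\qquad\varsigma(t,x_t,c_t)=\E\big[|u_t-\gamma(t,x_t,c_t)|^2\mid x_t,c_t\big].
\]
Let $(\hat x,\hat c)$ mimic $(x,c)$. On an extension of its probability space, $\hat x$ solves \eqref{sde} with the admissible control $\gamma(t,\hat x_t,\hat c_t)$. The cost of this control is $\hat c_1-\frac12\int_0^1\varsigma(t,\hat x_t,\hat c_t)\dd t$. Since $\hat c_1$ has the law of $C$, optimality forces the integral to vanish. The marginals agree, so $u_t=\gamma(t,x_t,c_t)$ almost everywhere.

\emph{Step 3: one feedback serves all optimizers.} For bounded continuous $\gamma$ and $\mathfrak m\in\mathcal M$, let
\[
\mathcal D(\gamma,\mathfrak m):=\int|u-\gamma(t,x,c)|\dd\mathfrak m .
\]
This is convex and continuous in $\gamma$ for the uniform norm. It is affine in $\mathfrak m$, and continuous because $\int|u|^2\dd\mathfrak m$ is bounded on $\mathcal M$. By Step 2 and density, $\inf_\gamma\mathcal D(\gamma,\mathfrak m)=0$ for each $\mathfrak m$. Since $\mathcal M$ is compact and convex, Sion's minimax theorem \cite{Sion} gives $\inf_\gamma\max_{\mathfrak m}\mathcal D=0$. Choose $\gamma_k$ with $\max_{\mathfrak m}\mathcal D(\gamma_k,\mathfrak m)\le2^{-k}$. Then $\gamma_k(t,x,c)\to u$ almost everywhere for every $\mathfrak m\in\mathcal M$. Take $\gamma_\theta:=\lim_k\gamma_k$ where the limit exists, and $0$ elsewhere.
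\end{proof}

\subsection{Limitations of Linear Controllers}

\begin{proof}[Proof of Theorem \ref{thm:linear}(a)]
Let $u=Kx$ be optimal, and put $Y_t:=\E[e^{\theta C}\mid\mathcal F_t]$. By the usual evaluation of a finite exponential quadratic cost \cite{Jacobson}, $Y_t$ is a deterministic multiple of $\exp(\theta c_t+\frac\theta2x_t^\top\pi_tx_t)$, where
\[
-\dot\pi=(A+BK)^\top\pi+\pi(A+BK)+Q+K^\top K+\theta\pi BB^\top\pi,\qquad\pi_1=0 .
\]
Thus $\mathrm{d}Y=\theta Y(B^\top\pi x)^\top\mathrm{d}w$. Put $D_t:=K_t+B_t^\top\pi_t$. Where $D=0$, the equation for $\pi$ reduces to \eqref{riccati}.

Fix $t\in(0,1)$ such that $Q+K^\top K$ is not identically zero on $[0,t)$. We claim that $D_t=0$. By A1 and A3, $\operatorname{Cov}(x_s\mid x_t)\succ0$ for $s<t$. Given $x_t$, the variable $c_t$ is therefore the squared norm of a nonconstant Gaussian element, so it is not constant.

Let $\tau$ be the first $s\in[t,1]$ at which $|x_s|\ge1$ or $|\int_t^s(Dx)^\top\mathrm{d}w|\ge1$, with $\tau=1$ if there is none. Define
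\[
\chi:=\tanh c_t-\E[\tanh c_t\mid x_t],\qquad h_s:=\mathbf 1_{s\ge t}\,\chi\int_t^{s\wedge\tau}(Dx)^\top\mathrm{d}w .
\]
Then $h$ is a bounded martingale, so $\E[h_1\mid\mathcal F_0]=0$. Also $\E[h_1\mid x_1]=0$, because $\chi$ has mean zero given $x_t$ and the later noise. For small $|\epsilon|$, the measure $(1+\epsilon h_1)\PP$ thus preserves both endpoint laws. By Girsanov's theorem, under this measure the same state process is driven by the admissible control
\[
u_s+\frac{\epsilon\chi D_sx_s}{1+\epsilon h_s}\mathbf 1_{[t,\tau]}(s).
\]
Its cost is $C+\epsilon\chi\int_t^\tau(Kx)^\top Dx\dd s+O(\epsilon^2)$, uniformly over samples. The derivative of the exponential moment at $\epsilon=0$ must vanish:
\[
0=\E[Y_1h_1]+\theta\E\Big[Y_1\chi\int_t^\tau(Kx)^\top Dx\dd s\Big]=\theta\E\Big[\chi\int_t^\tau Y_s|D_sx_s|^2\dd s\Big].
\]
The past and the future are independent given $x_t$. So the last expression equals
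\[
\E\left[\theta\operatorname{Cov}\big(\tanh c_t,e^{\theta c_t}\,\big|\,x_t\big)\ \E\Big[\int_t^\tau e^{-\theta c_t}Y_s|D_sx_s|^2\dd s\,\Big|\,x_t\Big]\right].
\]
The first factor is positive, since $\tanh c$ and $\theta e^{\theta c}$ increase strictly in $c$. Hence the second factor vanishes. On $\{|x_t|<1\}$ we have $\tau>t$, so $D_tx_t=0$ there by continuity. This proves the claim.

If $Q_0\ne0$, the claim applies to all $t\in(0,1)$, and we are done. Now let $Q\equiv0$, and suppose that $K\not\equiv0$. The claim applies to all $t>t_0:=\inf\{s:K_s\ne0\}$. On $(t_0,1]$, the matrix $\pi$ then solves \eqref{riccati} with $Q=0$ and $\pi_1=0$. So $\pi=0$ and $K=0$ there, which contradicts the definition of $t_0$. Thus $K\equiv0=-B^\top\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(b)]
We use the logarithmic growth of triangular truncation \cite{KP}. Let $H$ be the symmetric $2N\times2N$ matrix with
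\[
H_{2i,2j-1}=H_{2j-1,2i}=\frac1{i-j}\qquad(1\le i,j\le N,\ i\ne j)
\]
and all other entries zero. Hilbert's inequality gives $\|H\|\le\pi$. For a matrix $X$, put $\mathcal T(X):=\frac1N\sum_{i>j}X_{2i,2j-1}$. Then $\mathcal T(H)=\sum_{k=2}^N1/k\ge\log N-1$. If $X$ is lower triangular, then
\[
\mathcal T(X+X^\top)=\frac1N\sum_{i,j}X_{2i,2j-1}-\frac1N\sum_i(X+X^\top)_{2i,2i-1}.
\]
The first term is at most $\|X\|$, and $H_{2i,2i-1}=0$. Hence, for every lower triangular $X$ and $\epsilon>0$,
\begin{equation}\label{tri}
\epsilon(\log N-1)\le\|X\|+N\|X+X^\top-\epsilon H\| .
\end{equation}

Take $A=-\operatorname{diag}(\lambda^2,\lambda^4,\dots,\lambda^{2n})$ and $B=\sqrt2\,(\lambda,\lambda^2,\dots,\lambda^n)^\top$ with $\lambda>1$. This pair is controllable. We let $\lambda\to\infty$ with $n$ fixed. The entries of $\Phi_{t\to1}B$ are $g_i(t)=\sqrt2\lambda^ie^{-\lambda^{2i}(1-t)}$. The intervals
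\[
I_i:=\{t:\lambda^{-2i-1}<1-t<\lambda^{-2i+1}\}
\]
are disjoint and ordered in time. We have $\|g_i\|\le1$, $\|g_i\|\to1$ and $\|g_i-g_i\mathbf 1_{I_i}\|\to0$. Therefore $G\to I$, $\Phi_{0\to1}\to0$ and $S\to I$.

Let $\Sigma_1:=S+\epsilon H$. Since $G\prec S$, we can choose $\epsilon=\epsilon(\lambda)>0$, tending to zero, so that condition (i) holds. By Theorem \ref{thm:formula},
\[
0<\theta_\star^{-1/2}=d\le(\pi/2+o(1))\,\epsilon .
\]

Now let $u$ be an admissible Gaussian control with finite cost at $\theta=\beta^{-2}$. Each $\int_0^1gu\dd t$ is Gaussian and bounded by $\|g\|\sqrt{2C}$. So its variance is at most $\beta^2\|g\|^2$. Define
\[
X_{ij}:=\operatorname{Cov}\Big(\int_{I_i}g_iu\dd t,\ \int_{I_j}g_j\dd w\Big).
\]
Then $\|X\|\le\beta$, and $X$ is lower triangular because $u$ is adapted. Expanding the covariance of $x_1$ gives
\[
\|X+X^\top-\epsilon H\|\le o(1)\beta+O(\beta^2),
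\]
uniformly over such controls. With \eqref{tri} and $\epsilon\to0$, this yields $\theta_{\rm lin}^{-1/2}\ge(1-o(1))\,\epsilon(\log N-1)$. Since $4/\pi^2>1/3$, the claim holds for large $\lambda$.
\end{proof}

\section{Numerical Example}

The example in \cite[Section IV]{CIH} is a double integrator with $B=F=(0,1)^\top$, $Q=I$, $R=1$, and
\[
\Sigma_0=\begin{bmatrix}3.3356&-0.0796\\-0.0796&2.0147\end{bmatrix},\qquad
\Sigma_1=\begin{bmatrix}6.9230&-2.0741\\-2.0741&3.7050\end{bmatrix}.
\]
For these data,
\[
G=\begin{bmatrix}1/3&1/2\\1/2&1\end{bmatrix},\qquad S\approx\begin{bmatrix}5.5244&2.4351\\2.4351&3.0147\end{bmatrix}.
\]
The direction $\ell=(1,-\frac12)^\top$ gives $\ell^\top G\ell=1/12$, $\ell^\top S\ell\approx3.8430$ and $\ell^\top\Sigma_1\ell\approx9.9234$. So $d^2>16.9$, and Theorem \ref{thm:formula} gives $\theta_\star<0.06$. The controllers computed in \cite{CIH} for $\theta=0.1,0.2,\dots,1$ reach the target covariance, but their LEQG cost is infinite. So is the cost of every other admissible control at these values.

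For an exact value, keep the same $A$, $B$ and endpoints, and take $F=B/2$, $R=4$, $Q=0$. After normalization, $G$ is divided by four, and condition (i) holds with $\kappa=6$. Numerically, the maximum in \eqref{dist} occurs near $\ell=(1,-0.615)^\top$, with $d^2\approx81.3$. Thus $\theta_\star\approx0.0123$.

\section{Concluding Remarks}

The correspondence between risk-averse and $H_\infty$ control survives an exact Gaussian constraint on the terminal law, which becomes an equality constraint on the reachable set. The optimality of linear control does not survive it.

Several questions remain open. We have not decided whether $J(\theta_\star)$ is finite. Outside the two cases of Theorem \ref{thm:formula}, the threshold is characterized by Theorem \ref{thm:main} but is not given by a formula. Theorem \ref{thm:exist} determines the optimal feedback, but it does not assert uniqueness in law for the closed-loop equation. Finally, we do not know the threshold for mismatched channels, or the threshold within the memoryless class $u_t=\gamma(t,x_t)$.

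\end{document}
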